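# Optimal Finite-Pool Rao–Blackwellization for Bellman Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior averaging replaces the single-endpoint target of a flow critic by its conditional mean given a pool of $K$ Bellman endpoints. The result is unbiased, and its conditional variance is no larger. For independently sampled pools, however, no uniform improvement on this factor of one is possible, whatever the pool size. We show that weighted, dependent pools remove this obstruction. For every endpoint law and flow time, one pool of $K$ endpoints gives an exactly unbiased target whose conditional variance is at most $C/K$ times the single-endpoint variance, at all bridge points simultaneously. The constant $C$ is absolute, and no moment, support or smoothness condition is needed. The order is optimal: no design can guarantee a factor below $(4-o(1))/K$. When the variance is averaged over the bridge point, the optimal distribution-free rate is $\Theta(K^{-2}\log K)$.

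## 1 Introduction

A flow-based distributional critic learns a velocity field that carries Gaussian noise to a Bellman endpoint law. Its simplest regression target is the direction toward one sampled endpoint. This target is noisy because many endpoints can explain the same bridge point. Li et al. (2026, Theorem 1) draw $K$ independent endpoints and average their directions under the anchor posterior. They prove that this preserves the mean and does not increase the conditional variance. They also derive an expansion $\sigma_\tau^2(x,t)/K+o(K^{-1})$ for a fixed law and bridge point.

Other guarantees for this target also depend on the law. Xu et al. (2023) introduced it for score matching and bounded its average variance at order $K^{-1}$, with a divergence between prior and posterior in the constant. Yang et al. (2026) proved unbiasedness, strict variance reduction, and a $K^{-1}$ expansion under uniform integrability. Stoica et al. (2026) retrieve nearby candidates and describe the gain through the effective sample size. The same estimator underlies iterated sampling importance resampling, whose uniform finite-$K$ rates depend on the largest importance weight (Andrieu et al., 2018; Cardoso et al., 2022; Bertholom et al., 2026). That weight is generally unbounded as the bridge point varies.

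We treat the pool as a design variable. Unbiasedness requires only that the pool, viewed as a random measure, average to the endpoint law. The difficulty is that the pool is drawn before the bridge point, so it must serve every posterior at once. We establish three results:

- **Optimal pointwise variance reduction.** The factor one in the finite-pool theorem can be replaced by $C/K$, uniformly over laws and bridge points. A matching lower bound holds for all pools.
- **Optimal averaged variance.** The best distribution-free rate for the bridge-averaged variance is $K^{-2}\log K$. Independent pools have no distribution-free rate.
- **A construction from flow solves.** When the endpoint is a monotone function of scalar noise, $K$ evaluations of that function give conditional variance $O(K^{-3})$ at each bridge point.

## 2 Preliminaries

### 2.1 Bellman Endpoint Laws and Bridges

Fix a transition $\tau$ and a flow time $t\in(0,1)$. Let $\mu_\tau$ be the conditional Bellman endpoint law, which may be any probability measure on $\mathbb R$. For independent $Y\sim\mu_\tau$ and $\epsilon\sim\mathcal N(0,1)$, set $X_t=(1-t)\epsilon+tY$. With $\varphi$ the standard normal density, define

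$$
\ell_t(x\mid y)=\frac1{1-t}\varphi\Big(\frac{x-ty}{1-t}\Big),\qquad u_t(x,y)=\frac{y-x}{1-t}.
$$

The population velocity is $v_\tau^\star(x,t)=\mathbb E[u_t(x,Y)\mid x]$. Conditioning on $x$ always means conditioning on $X_t=x$ by Bayes' rule. The likelihood is Gaussian in $y$, so all conditional moments are finite.

### 2.2 Weighted Endpoint Pools

A **$K$-pool** for $\mu_\tau$ is a random probability measure

$$
\rho=\sum_{j=1}^K a_j\delta_{Y_j}\qquad\text{with}\qquad \mathbb E\rho=\mu_\tau .
$$

Given $\rho$, draw an anchor $I$ with probabilities $(a_j)$ and set $X_t=(1-t)\epsilon+tY_I$. With $u_j=u_t(x,Y_j)$, the target is

$$
\widehat u_K=\sum_jw_ju_j,\qquad w_j=\frac{a_j\ell_t(x\mid Y_j)}{\sum_l a_l\ell_t(x\mid Y_l)} .
$$

Li et al. (2026) use the *independent pool*, with i.i.d. endpoints and $a_j=1/K$. Their argument applies to every $K$-pool. Indeed, $Y_I\sim\mu_\tau$ and $\widehat u_K=\mathbb E[u_I\mid x,\rho]$, so

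$$
\mathbb E[\widehat u_K\mid x]=v_\tau^\star(x,t),\qquad \operatorname{Var}(\widehat u_K\mid x)\le\operatorname{Var}(u_I\mid x).\tag{1}
$$

The last variance is that of the single-endpoint target and does not depend on the pool.

## 3 Method

### 3.1 Pools with Uniform Variance Reduction

Our main result determines the order of the best factor in (1). Let $\gamma_1=1$ and $\gamma_{K+1}=\gamma_K-\gamma_K^2/4$. Since $1/\gamma_{K+1}-1/\gamma_K=1/(4-\gamma_K)$, we have $\gamma_K\ge3/(K+2)$ and $K\gamma_K\to4$.

**Theorem 1 (Optimal finite-pool Rao–Blackwellization).** *There is an absolute constant $C$ such that the following hold for every $t\in(0,1)$ and $K\ge1$.*

*(a) Every endpoint law has a $K$-pool such that, for all $x\in\mathbb R$,*

$$
\mathbb E[\widehat u_K\mid x]=v_\tau^\star(x,t),\qquad
\operatorname{Var}(\widehat u_K\mid x)\le\min\Big\{1,\frac CK\Big\}\operatorname{Var}(u_I\mid x).
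$$

*(b) For each $0<\varepsilon<\gamma_K$, there is a finitely supported law on $[0,1]$ for which every $K$-pool satisfies $\operatorname{Var}(\widehat u_K\mid x)>\varepsilon\operatorname{Var}(u_I\mid x)$ at some $x$.*

*(c) For the independent pool and $\mu_\tau=\mathcal N(0,1)$, the ratio $\operatorname{Var}(\widehat u_K\mid x)/\operatorname{Var}(u_I\mid x)$ has supremum one.*

Thus a pool chosen without seeing $x$ performs, up to an absolute constant, as well as $K$ independent draws from the exact posterior at $x$. By (c), the independent pool cannot give this guarantee.

The construction starts from a law with $n$ atoms and removes atoms at random, preserving the mean measure. Each removed atom adds $O(n^{-2})$ to the variance ratio. One of three moves is always available:

1. If the posterior travels through many essentially disjoint regions as $x$ varies, split the law with a slowly varying window.
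2. If many triples of neighboring atoms are light or tightly clustered, replace one by two atoms with the same posterior mass and mean at a nearby bridge point.
3. Otherwise, many atoms are spread over separated scales. Reweighting these atoms compensates for a window that would otherwise vary too quickly.

Summing $n^{-2}$ over $n>K$ gives the rate. Appendices A.1–A.5 contain the proof.

**Corollary 1 (Gradient covariance).** *Let $g_1$ and $g_K$ be the squared-loss gradients for the targets $u_I$ and $\widehat u_K$. For the pool of Theorem 1(a), any differentiable critic and every $x$,*

$$
\operatorname{Cov}(g_K\mid x)\preceq\min\{1,C/K\}\operatorname{Cov}(g_1\mid x).
$$

This follows because, at fixed $x$, both gradients are the same affine function of their scalar targets.

### 3.2 Bridge-Averaged Variance

Xu et al. (2023) and Yang et al. (2026) measure target noise by $\mathcal V_K=\mathbb E\operatorname{Var}(\widehat u_K\mid X_t)$. For this criterion the distribution-free rate is faster than $K^{-1}$.

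**Theorem 2 (Optimal averaged variance).** *For $t\in(0,1)$ and $K\ge2$,*

$$
(8-o(1))\frac{\log K}{K^2}\le\sup_{\mu_\tau}\ \inf_{K\text{-pools}}\ t^2\mathcal V_K\le C\frac{\log K}{K^2},
$$

*where $C$ is absolute and $o(1)\to0$ as $K\to\infty$, uniformly in $t$. For the independent pool, $\sup_{\mu_\tau}t^2\mathcal V_K=1$ for every $K$.*

The upper bound combines cosine-squared windows, as in Bickel (1981), with local moment matching, as in Ma et al. (2024). The matching is randomized to preserve the mean measure, as in balanced sampling (Deville and Tillé, 2004). The lower bound is a lattice counterpart of a result of Barletta and Dytso (2026), who show that the least favorable prior for a Gaussian mean in $[-R,R]$ has $\Omega(R\sqrt{\log R})$ atoms. Appendix A.6 proves both bounds directly.

### 3.3 Pools Built from Flow Solves

The preceding pools are designed from the endpoint law. Dependent pools also help when the law is available only through a return flow. A one-dimensional flow is monotone in its noise. Hence, if the successor action is deterministic, or is shared by the pool and included in $\tau$, then $Y=T(U)$ with $T$ nondecreasing and $U$ uniform on $(0,1)$.

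**Proposition 1 (Cubic rate from $K$ solves).** *For every such $T$, at most $K$ adaptive evaluations of $T$ produce a $K$-pool, not depending on $(x,t)$, with $\operatorname{Var}(\widehat u_K\mid x)=O(K^{-3})$ for each fixed $(x,t)$.*

The proof, in Appendix A.7, applies the adaptive stratification idea of Novak (1992) to the posterior target.

## 4 Conclusion

With $K$ endpoints, the best universal variance factor of an unbiased posterior-averaged target is $\Theta(K^{-1})$. The best universal rate for its averaged variance is $\Theta(K^{-2}\log K)$. The two rates are attained by different pools, both depending on $\mu_\tau$ and $t$. The upper constants are large and unoptimized, so we claim no numerical gain at small pool sizes. It remains open whether $\gamma_K$ is the exact optimal factor.

## A Theoretical Analysis

Throughout, $c,C>0$ are absolute constants that may change from line to line. We write $\nu(h)=\int h\,d\nu$ and $\nu(h;A)=\int_Ah\,d\nu$, and set $0/0=0$.

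### A.1 Normalization, Splits, and Limits

Put $z=ty/(1-t)$ and $\theta=x/(1-t)$, so that $u_t(x,y)=z/t-\theta$. Let $\mu$ be the endpoint law in the variable $z$. With $\varphi_\theta(z)=\varphi(\theta-z)$, the posterior is $\nu=\nu_\theta=\varphi_\theta\mu/\mu(\varphi_\theta)$. Denote its mean by $m$ and its variance by $\sigma^2$, and set $f(z)=z-m$. Define

$$
H_\theta(\rho)=\min_{\bar z}\rho\big((z-\bar z)^2\varphi_\theta\big)=\rho(f^2\varphi_\theta)-\frac{\rho(f\varphi_\theta)^2}{\rho(\varphi_\theta)} .
$$

Conditioning on $x$ reweights the law of the pool by $\rho(\varphi_\theta)/\mu(\varphi_\theta)$. Therefore

$$
t^2\mu(\varphi_\theta)\operatorname{Var}(\widehat u_K\mid x)=\mathbb E\frac{\rho(f\varphi_\theta)^2}{\rho(\varphi_\theta)}=H_\theta(\mu)-\mathbb EH_\theta(\rho).\tag{2}
$$

For $u_I$, the corresponding quantity is $H_\theta(\mu)$. Say that a pool has *loss* at most $\varepsilon$ if $\mathbb EH_\theta(\rho)\ge(1-\varepsilon)H_\theta(\mu)$ for all $\theta$. Theorem 1(a) asks for loss $C/K$. If each realization of a pool is replaced by a further pool, the loss bounds add.

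**Splits.** A *split* is a finite family of functions $\psi\ge0$ that sum to one on the support of $\mu$. It defines the pool equal to the *part* $\psi\mu/\mu(\psi)$ with probability $\mu(\psi)$. By (2), its loss is at most $\varepsilon$ if

$$
\sum_\psi\frac{\nu(\psi f)^2}{\nu(\psi)}\le\varepsilon\sigma^2\qquad\text{for all }\theta.\tag{3}
$$

Let $Z,Z'$ be independent with law $\nu$. Applying Cauchy–Schwarz to $2\nu(g^2f)=\mathbb E[(Z-Z')(g(Z)-g(Z'))(g(Z)+g(Z'))]$ gives

$$
\frac{\nu(g^2f)^2}{\nu(g^2)}\le\mathbb E\big[(Z-Z')^2(g(Z)-g(Z'))^2\big].\tag{4}
$$

**Reduction to finite support.** Take finitely supported laws converging weakly to $\mu$, with a $K$-pool for each. These random measures are tight because their means are tight. A subsequential limit is a $K$-pool for $\mu$, since having at most $K$ atoms is a weakly closed condition. Each $H_\theta$ is bounded and weakly continuous, so a common loss bound passes to the limit. In Appendices A.2–A.4 we may thus assume that $\mu$ has $n\ge2$ atoms.

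### A.2 Posterior Cells

Write $\nu_k=\nu_{\theta_k}$. Choose $\theta_1$ so that $\nu_1$ gives mass at least $1/10$ to the smallest atom, denoted $b_0$. Given $\theta_k$, stop and set $L=k$ if $\nu_k$ gives mass at least $1/10$ to the largest atom, denoted $b_L$. Otherwise choose $\theta_{k+1}>\theta_k$ with

$$
\sum_z\min\{\nu_k(z),\nu_{k+1}(z)\}=1/10 .
$$

This is possible by continuity, because $\nu_\theta$ concentrates on the largest atom as $\theta\to\infty$. Put $\omega_k=1/(\theta_{k+1}-\theta_k)$ and $\omega_0=\omega_L=0$. For $1\le k<L$, define $b_k$ by $d\nu_{k+1}/d\nu_k=e^{(z-b_k)/\omega_k}$. Then

$$
\nu_k(z\ge b_k)\le1/10,\qquad\nu_{k+1}(z\le b_k)\le1/10.\tag{5}
$$

Hence the $b_k$ increase. They divide $[b_0,b_L]$ into *cells* $S_k$ with endpoints $b_{k-1},b_k$, where an atom at a common endpoint may be assigned to either cell. We have

$$
\nu_k(S_k)\ge4/5,\qquad |S_k|\ge\max\{\omega_{k-1},\omega_k\}\log8.\tag{6}
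$$

The first bound follows from (5) and shows that the construction stops. For the second, use $1/10\ge\nu_{k-1}(S_k)\ge\frac45e^{-|S_k|/\omega_{k-1}}$ and its mirror image. All these properties are preserved by reflecting the line.

Let $\eta$ be the measure equal to $\nu_k$ on $S_k$. For a given $\theta$, write $\nu=r\eta$. The density $r$ extends to a continuous log-concave function on $[b_0,b_L]$, with logarithmic slope $\theta-\theta_k$ on $S_k$. Moreover,

$$
r\le10,\qquad r(m)\ge1.\tag{7}
$$

Indeed, if $\theta=(1-a)\theta_k+a\theta_{k+1}$ with $a\in[0,1]$, the maximum is $r(b_k)=1/\sum_z\nu_k(z)^{1-a}\nu_{k+1}(z)^a\le10$. For $\theta\notin[\theta_1,\theta_L]$, the maximum is at an extreme atom, whose $\eta$-mass is at least $1/10$. If $m\in S_k$, then $\log r(m)=\mathrm{KL}(\nu\|\nu_k)\ge0$, because $\log(d\nu/d\nu_k)$ is affine.

Let $k(z)$ be the index of the cell containing $z$. On $S_k$, define

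$$
\Lambda(z)=\frac1{z-b_{k-1}+\omega_{k-1}}+\frac1{b_k-z+\omega_k}.
$$

**Lemma 1 (Regularity and tails).** *For every $\theta$:*

*(i) $|(\sqrt r)'|\le C\Lambda$ in the interior of each cell;*

*(ii) for some $k_0$, $\nu((k(z)-k_0)^2)\le C$ and $\nu(f^2(k(z)-k_0)^2)\le C\sigma^2$.*

*Proof.* (i) By symmetry, assume $\lambda=\theta-\theta_k<0$, and put $\omega=\omega_{k-1}$. If $|\lambda|\omega>2$, the logarithmic slope on $S_{k-1}$ is at most $-|\lambda|/2$. Then (6) and (7) give $r(b_{k-1})\le10e^{-|\lambda|\omega}$. So in all cases $r(z)\le10e^2e^{-|\lambda|(z-b_{k-1}+\omega)}$ on $S_k$. Now use $|(\sqrt r)'|=|\lambda|\sqrt r/2$.

(ii) Choose $k_0$ with $\theta_{k_0-1}\le\theta\le\theta_{k_0+1}$, where $\theta_0=-\infty$ and $\theta_{L+1}=\infty$. By symmetry it suffices to treat cells to the right. By (6), $r$ decreases by a factor of at least $8$ across each $S_k$ with $k\ge k_0+2$. This gives the first bound.

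For $z\ge b_{k_0+5}$ we have $r(z)\le10/8^4<e^{-4}$. By (7) and concavity, $z>m$ and $(\log r)'(z)\le-4/f(z)$. Thus $f^2\sqrt r$ is nonincreasing there, and $f^2r$ decreases by a factor of at least $\sqrt8$ across each subsequent cell. Finally, $\sigma^2\ge\nu(f^2;S_{k_0+6})\ge\frac45(f^2r)(b_{k_0+6})$ whenever that cell exists. Summing over cells gives the second bound. ∎

### A.3 Compensated Windows

The *left zone* of $S_k$ is $\{z:8\omega_{k-1}<z-b_{k-1}\le|S_k|/5\}$. The right zone is defined symmetrically.

Consider *marked* atoms $z_1<\dots<z_N$ in the left zones of cells whose indices are congruent modulo $3$. For $z_i\in S_k$, set

$$
y_i=z_i-b_{k-1},\qquad \eta_i=\eta(\{z_i\}),\qquad q_i=(n\eta_i)^{-1/2},\qquad \beta_i=\frac{\eta_i}{\nu_k(z\le z_i)} .
$$

Assume that, within each cell,

$$
\sum_{i:\ y\le y_i\le2y}q_i\le6\qquad\text{for all }y>0.\tag{8}
$$

Define the compensated step $\chi_i=\mathbf 1_{\{z>z_i\}}+\beta_i^{-1}\mathbf 1_{\{z=z_i\}}$. Its $\nu_k$-average over $(-\infty,z_i]$ equals its value to the right of $z_i$.

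**Lemma 2 (Cost of a compensated window).** *Let $G_0,\dots,G_N\ge0$ satisfy $|\sqrt{G_i}-\sqrt{G_{i-1}}|\le s$, and suppose that*

$$
\psi=G_0+\sum_{i=1}^N(G_i-G_{i-1})\chi_i\ge0 .
$$

*Then $\nu(\psi f)^2\le Cns^2\sigma^2\nu(\psi)$ for every $\theta$.*

*Proof.* Put $\Gamma_i=\nu(\chi_if)$ and $\bar G_i=\max\{G_{i-1},G_i\}$. Since $\nu(f)=0$,

$$
|\nu(\psi f)|\le2s\sum_i\bar G_i^{1/2}|\Gamma_i| .
$$

Fix a cell $S_k$ containing marks. Let $\widetilde S=S_{k-1}\cup S_k\cup S_{k+1}$, with missing cells read as empty. Set $P=\nu(\psi;\widetilde S)$ and $V=\nu(f^2;\widetilde S)$. The sets $\widetilde S$ belonging to different marked cells are disjoint. By Cauchy–Schwarz, it suffices to prove

$$
\sum_{z_i\in S_k}\bar G_i^{1/2}|\Gamma_i|\le C\sqrt{nPV}.\tag{9}
$$

From now on $i$ ranges over the marks of this cell. Translate so that $b_{k-1}=0$, and write $b=b_k$, $\omega=\omega_{k-1}$ and $\lambda=\theta-\theta_k$. Thus $8\omega<y_i\le b/5$. On the whole line, $d\nu/d\nu_k=R(z):=r(0)e^{\lambda z}$. Abbreviate

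$$
r_i=R(y_i),\qquad f_i=f(y_i),\qquad\kappa_i=\min\{1,|\lambda|y_i\},\qquad F(y)=\nu_k(z\le y).
$$

**Step 1: one compensated step.** We claim that

$$
|\Gamma_i|\le Cr_i(y_i+\kappa_i|f_i|).\tag{10}
$$

With $h=Rf$, we have $\nu_k(h)=0$ and

$$
\Gamma_i=F(y_i)h(y_i)+\int_{z>y_i}h\,d\nu_k=\int_{z\le y_i}\big(h(y_i)-h(z)\big)\,\nu_k(dz).
$$

If $\lambda y_i<-1$, then $|h(z)|\le r_i(|f_i|+1/|\lambda|)$ for $z\ge y_i$, and the first expression gives (10). Otherwise, put $u=1-z/y_i$. For $z\le y_i$,

$$
|h(y_i)-h(z)|\le|r_i-R(z)||f_i|+R(z)(y_i-z)\le r_i(\kappa_i|f_i|+y_i)e^{2u}.
$$

If $k\ge2$, then $\nu_k(e^{-z/\omega})=1$, and Jensen's inequality gives $\nu_k(e^{2u})\le e^2$. If $k=1$, the same bound holds because $z\ge0$. This proves (10).

**Step 2: mass conservation.** Let $E=[-4\omega,4\omega]\cap(S_{k-1}\cup S_k)$. Then $\nu_k(E)\ge1/20$. For $k=1$ this follows from the choice of $\theta_1$. For $k\ge2$, the measure $\min\{\nu_{k-1},\nu_k\}$ has mass $1/10$. At most $2e^{-4}$ of it lies outside $[-4\omega,4\omega]$, and by (5) and (6) at most $1/80$ lies to the left of $S_{k-1}$. The remainder exceeds $1/20$.

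For $4\omega\le y<b$, let $G(y)$ be the level $G_j$ of the last mark at or before $y$, or $G_0$ if there is none. The definition of $\beta_i$ gives, one atom at a time,

$$
G(y)F(y)=G(4\omega)F(4\omega)+\nu_k(\psi;(4\omega,y]).
$$

On $E$ we have $\psi=G(4\omega)$. Hence $M(y):=\nu_k(\psi;E\cup(4\omega,y])\ge G(y)F(y)/20$. Both $M$ and $GF$ are nondecreasing, and $F\ge1/20$. Consequently

$$
M(y_i)\ge\bar G_i/400,\qquad G(b/5)\ge\bar G_i/20.\tag{11}
$$

**Step 3: comparison with $P$ and $V$.** We claim that

$$
\sum_i\eta_ir_i(y_i^2+f_i^2)\le CV,\qquad \bar G_ir_i\le CP,\qquad\sum_iq_i^2\kappa_i\bar G_ir_i\le CP.\tag{12}
$$

For the first bound it suffices to find $B\subset\widetilde S$ with $\nu(B)\ge cr_i$ and $\operatorname{dist}(y_i,B)\ge y_i/2$ for all $i$. Averaging $y_i^2\le8f_i^2+8f(z)^2$ over $B$ then gives $r_iy_i^2\le8r_if_i^2+CV$. This is enough, since $\sum_i\eta_i\le1$ and $\sum_i\eta_ir_if_i^2\le V$.

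For the third bound we use

$$
\kappa_ir_i\le2\int_{y_i}^{2y_i}|R'(y)|\,dy,\qquad\sum_iq_i^2\mathbf 1_{[y_i,2y_i]}\le36,\tag{13}
$$

where the second inequality follows from (8).

*Suppose $\lambda\le0$.* Take $B=E$. Since $R$ is nonincreasing, $P\ge r_iM(y_i)$ and, by Fubini, $P\ge\int_{4\omega}^bM|R'|\,dy$. Now (11) and (13) give (12).

*Suppose $\lambda>0$.* We find $B$ at the required distance such that

$$
\nu(B)\ge c\,r(b),\qquad P\ge c\,\bar G_i\,r(b).\tag{14}
$$

This implies (12), because $r_i\le r(b)$ and (13) gives $\sum_iq_i^2\kappa_ir_i\le72r(b)$.

If $\lambda b\le10$, then $R\ge e^{-11}r(b)$ on $[-4\omega,b]$. So (14) holds with $B=E$, by (11).

If $\lambda b>10$, take $B=\widetilde S\cap(2b/5,\infty)$. On this set $\psi=G(b/5)\ge\bar G_i/20$, so only the first part of (14) needs proof. When $k<L$ and $\theta\ge\theta_{k+1}$, the function $r$ is nondecreasing on $S_{k+1}$, and $\nu(B)\ge\frac45r(b)$. Otherwise, (5) and the stochastic monotonicity of $\nu_\theta$ in $\theta$ show that $\nu$ has mass at most $1/10$ to the right of $\widetilde S$. Also $\nu(z\le2b/5)\le R(2b/5)\le10e^{-6}$. Hence $\nu(B)\ge4/5\ge c\,r(b)$ by (7).

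**Step 4: summation.** We have $y_i+\kappa_i|f_i|\le\kappa_i(y_i+|f_i|)+y_i\mathbf 1_{\{\kappa_i<1\}}$. For the first term, Cauchy–Schwarz and (12) give

$$
\sum_i\bar G_i^{1/2}r_i\kappa_i(y_i+|f_i|)\le\Big(\sum_i\eta_ir_i(y_i+|f_i|)^2\Big)^{1/2}\Big(n\sum_iq_i^2\kappa_i^2\bar G_ir_i\Big)^{1/2}\le C\sqrt{nPV}.
$$

For the second term, restrict all sums to $\kappa_i<1$. Then $r_i$ is within a factor $e$ of $r(0)$, so (12) gives $U:=\sum y_i^2/q_i^2\le CnV/r(0)$. Let $y_*$ be the largest of these $y_i$. By (8), $y_*\le6\sqrt U$. Summing (8) over dyadic intervals gives $\sum q_i\sqrt{y_i}\le C\sqrt{y_*}$. Hölder's inequality now yields

$$
\sum y_i\le U^{1/3}\Big(\sum q_i\sqrt{y_i}\Big)^{2/3}\le C\sqrt U .
$$

Thus $\sum\bar G_i^{1/2}r_iy_i\le C\sqrt{Pr(0)U}\le C\sqrt{nPV}$. Together with (10), this proves (9). ∎

### A.4 Atom Removal and the Upper Bound

**Proposition 2 (Atom removal).** *Every law with $n\ge2$ atoms has, for some integer $1\le j<n$, a split with loss at most $C_0j/n^2$ whose parts each have at most $n-j$ atoms. The constant $C_0$ is absolute.*

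*Proof.* We may assume that $n$ exceeds an absolute constant, since otherwise the split into single atoms suffices. The absolute constant $c_0>0$ below is chosen in Case 3.

**Case 1: many cells.** Suppose $L\ge c_0n^{2/3}$. Let $\alpha(k)$ be $0$ for $k\le L/3$, be $\pi/2$ for $k\ge2L/3$, and be linear in between. Use the split $\cos^2\alpha(k(z))$, $\sin^2\alpha(k(z))$. Every cell contains an atom, so each part omits at least $j=\lfloor L/3\rfloor$ atoms. By Lemma 1(ii),

$$
\mathbb E[(Z-Z')^2(k(Z)-k(Z'))^2]\le C\sigma^2 .
$$

By (3) and (4), the loss is at most $C/L^2\le Cj/n^2$.

Now suppose $L<c_0n^{2/3}$. Group the atoms of each cell into consecutive triples, leaving out at most two per cell. There are at least $3n/10$ triples. For a triple $T$, set

$$
d_T=\min\Big\{1,\int_{\min T}^{\max T}\Lambda(z)\,dz\Big\}.
$$

Call $T$ *light* if $\eta(T)d_T^2\le1/n$, and *heavy* otherwise. By (7) and Lemma 1(i), both $\sqrt r$ and $r$ oscillate by at most $Cd_T$ on $T$.

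**Case 2: at least $n/10$ light triples.** Fix a light triple $T$. The nonnegative measures on $T$ with the same mass and first moment as $\eta|_T$ form a segment, and each endpoint of this segment omits an atom. Hence there is a random function $\psi\ge0$, with two realizations, that equals one outside $T$, vanishes at an atom of $T$, and satisfies

$$
\mathbb E\psi=1,\qquad\eta(\psi-1)=\eta((\psi-1)z)=0 .
$$

Let $r_-=\min_Tr$. Since $f$ is affine, $\nu(\psi f)=\eta((\psi-1)(r-r_-)f;T)$. Bounding a variance by a second moment and applying Cauchy–Schwarz,

$$
\mathbb E\,\nu(\psi f)^2\le\mathbb E\,\eta(\psi(r-r_-)f;T)^2\le\eta(T)\,\eta((r-r_-)^2f^2;T)\le\frac Cn\nu(f^2;T).
$$

The last step uses $(r-r_-)^2\le4r(\sqrt r-\sqrt{r_-})^2$. Also,

$$
\nu(\psi)=1+\eta((\psi-1)(r-r_-);T)\ge1-C\eta(T)d_T\ge1-Cn^{-1/2}\ge\tfrac12 .
$$

Choose $T$ uniformly among the light triples. The realizations of $\psi$, multiplied by their probabilities, form a split. Since the triples are disjoint, its loss is at most $C/n^2$. Take $j=1$.

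**Case 3: at least $n/5$ heavy triples.** Outside its two zones, a cell consists of at most three intervals, over which $\Lambda$ has integral at most $C$. At most four triples cross a boundary of a zone. So the triples of a cell that are not contained in a zone have $\sum d_T\le C$. By Hölder's inequality, the number of heavy ones among them is at most

$$
\sum(n\eta(T)d_T^2)^{1/3}\le n^{1/3}\Big(\sum\eta(T)\Big)^{1/3}\Big(\sum d_T\Big)^{2/3}\le C_1n^{1/3},
$$

where $C_1$ does not depend on $c_0$. Choose $c_0=1/(10C_1)$. Then at least $n/10$ heavy triples lie in zones. After a reflection if necessary, at least $n/60$ lie in left zones of cells from one residue class modulo $3$.

Discard the leftmost half of these triples, rounding down. In each of the remaining $N\ge n/120$ triples, mark an atom of largest $\eta$-mass. The mark of $T$ satisfies $q_i\le\sqrt3\,d_T$. Within a cell, all but at most two of the triples with $y_i\in[y,2y]$ lie entirely in that range of distances from $b_{k-1}$. On a left zone, $\Lambda(z)\le2/(z-b_{k-1})$. Thus the sum in (8) is at most $\sqrt3(2+2\log2)<6$.

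Set $s=\pi/N$, $\alpha_0=0$, and

$$
\alpha_i=\min\Big\{\alpha_{i-1}+s,\ \arccos\big(\sqrt{1-\beta_i}\cos\alpha_{i-1}\big)\Big\},\qquad G_i=\cos^2\alpha_i .
$$

Define $\psi$ as in Lemma 2. Since $(1-\beta_i)G_{i-1}\le G_i\le G_{i-1}$, we have $0\le\psi\le1$. The angles are nondecreasing and at most $\pi/2$, so the first option in the minimum is taken at most $N/2$ times. At every other index, $\psi(z_i)=0$. The function $1-\psi$ vanishes on all discarded triples. Hence both parts of the split $(\psi,1-\psi)$ omit at least $j=\lceil n/240\rceil$ atoms.

Lemma 2 applies to $\psi$, and also to $1-\psi$ with levels $\sin^2\alpha_i$. The loss is therefore at most $Cns^2\le Cj/n^2$. ∎

*Proof of Theorem 1(a).* We show by induction that a law with $n>K$ atoms has a $K$-pool with loss at most $C_0(2/K-1/n)$. Apply Proposition 2. If $n-j\le K$, we are done, because $j/n^2\le1/n\le2/K-1/n$. Otherwise apply the induction hypothesis to each part with more than $K$ atoms. The total loss is at most

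$$
C_0\Big(\frac j{n^2}+\frac2K-\frac1{n-j}\Big)\le C_0\Big(\frac2K-\frac1n\Big).
$$

A law with at most $K$ atoms is its own pool, with zero loss. Appendix A.1 extends the bound $2C_0/K$ to all laws, and (1) supplies the remaining claims. ∎

### A.5 Pointwise Lower Bounds

*Proof of Theorem 1(b).* For $\psi_1,\dots,\psi_n\ge0$, write $A_i=\psi_1+\dots+\psi_i$. If at most $K$ entries are nonzero, then

$$
\sum_i\psi_i^2/A_i\ge\gamma_KA_n.\tag{15}
$$

This is clear for $K=1$. In general, if the last nonzero entry is $aA_n$, induction bounds the sum below by $(a^2+(1-a)\gamma_{K-1})A_n\ge\gamma_KA_n$.

Let $\mu$ be uniform on $z_i=\zeta^{n+1-i}$, $1\le i\le n$. Fix $n$ and let $\zeta\downarrow0$, so the original endpoints eventually lie in $[0,1]$. For any pool, the numbers $\psi_i=n\rho(\{z_i\})$ satisfy $\mathbb E\psi_i=1$ and $A_n=n$.

Take $\theta=-\sqrt\zeta/z_i$. The posterior weights tend to $1/i$ on each of the first $i$ atoms, and $\nu(\{z_j\})(z_j/z_i)^2\to0$ for $j>i$. Choosing $\bar z=z_i\psi_i/A_i$ in the definition of $H_\theta(\rho)$ gives, uniformly in $\rho$,

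$$
\frac{H_\theta(\rho)}{\mu(\varphi_\theta)z_i^2}\le\frac1i\Big(\psi_i-\frac{\psi_i^2}{A_i}\Big)+o(1),\qquad
\frac{H_\theta(\mu)}{\mu(\varphi_\theta)z_i^2}\to\frac{i-1}{i^2}.
$$

A pool with loss at most $\varepsilon$ must therefore satisfy $\mathbb E[\psi_i^2/A_i]\le\varepsilon+1/i+o(1)$. Summing and using (15), we obtain $\gamma_K\le\varepsilon+(1+\log n)/n+o(1)$. This is impossible if $n$ is large and then $\zeta$ is small. ∎

*Proof of Theorem 1(c).* Here $\nu_\theta=\mathcal N(\beta\theta,\beta)$ for some $\beta\in(0,1)$. Given $x$, write the anchor as $\beta\theta+\sqrt\beta\,\xi$ with $\xi$ standard normal. The other endpoints have a law that does not depend on $\theta$. Hold them and $\xi$ fixed, and let $\theta\to\infty$. Their weights decay exponentially in $\theta^2$, so $\widehat u_K-v^\star_\tau\to\sqrt\beta\,\xi/t$. By Fatou's lemma and (1), the variance ratio tends to one. ∎

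### A.6 Averaged Variance

Let $p_\rho=\varphi*\rho$ and $J(\rho)=\int(p_\rho')^2/p_\rho$. The Bayes risk for estimating $Z\sim\rho$ from $Z+\epsilon$ is $\operatorname{mmse}(\rho)=\int H_\theta(\rho)\,d\theta$. Since

$$
H_\theta(\rho)=\rho((z-\theta)^2\varphi_\theta)-p_\rho'(\theta)^2/p_\rho(\theta),
$$

we recover Brown's identity $\operatorname{mmse}=1-J$. The first term on the right dominates $H_\theta$, is weakly continuous in $\rho$, and integrates to one. By generalized dominated convergence, $\operatorname{mmse}$ is weakly continuous. Integrating (2) gives

$$
t^2\mathcal V_K=\operatorname{mmse}(\mu)-\mathbb E\operatorname{mmse}(\rho)=\mathbb EJ(\rho)-J(\mu)\le1.\tag{16}
$$

We now prove the three claims of Theorem 2.

**Upper bound.** By (16) and the limiting argument of Appendix A.1, we may assume that $K$ is large and $\mu$ is finitely supported. Set

$$
l=\sqrt{\log K},\qquad D=\lceil8\log K\rceil,\qquad W=l\lfloor K/(D+1)\rfloor .
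$$

For $j\in\mathbb Z$, let $g_j(z)=\cos(\pi z/W-\pi j/2)$ on $|z-jW/2|\le W/2$, and $g_j=0$ elsewhere. Then $\sum_jg_j^2=1$ and $\sum_j(g_j')^2=\pi^2/W^2$ almost everywhere. Consequently $\sum_j(g_j(z)-g_j(z'))^2\le\pi^2(z-z')^2/W^2$.

Apply (4) and average over $\theta\sim p_\mu$. Both $\theta-Z$ and $\theta-Z'$ are then standard normal, so $\mathbb E(Z-Z')^4\le48$. The split $(g_j^2)$ therefore lowers the expected Bayes risk by at most $48\pi^2/W^2\le CK^{-2}\log K$.

Each part $\mu'$ lies in an interval of length $W$. Cut this interval into pieces of length $l$. On each piece, consider the polytope of nonnegative measures on the existing atoms with the same moments of orders $0,\dots,D$ as the restriction of $\mu'$. Its vertices have at most $D+1$ atoms. Writing each restriction as the mean of a random vertex gives a $K$-pool $\rho$ for $\mu'$.

Fix a realization $\rho$ with posterior mean $m_\rho(\theta)$, which takes values in the same interval. The risk function

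$$
\mathcal R(z)=\int(z-m_\rho(\theta))^2\varphi(\theta-z)\,d\theta
$$

is entire. On the complex disc of radius $l$ about the center of a piece, $|\mathcal R|\le4W^2e^{l^2/2}$. Its Taylor polynomial of degree $D$ thus approximates it on that piece within $4W^2\sqrt K\,2^{-D}=O(K^{-3})$. Because the moments agree,

$$
\operatorname{mmse}(\mu')\le\mu'(\mathcal R)\le\rho(\mathcal R)+O(K^{-3})=\operatorname{mmse}(\rho)+O(K^{-3}).
$$

Adding the two losses in (16) proves the upper bound.

**Lower bound.** Fix $0<\delta\le1/20$, and put $\Omega=\sqrt{2\log K}/(1+2\delta)$ and $h=\pi/\Omega$. We first show that, uniformly over laws $\rho=\sum_ja_j\delta_{jh}$ with at most $K$ atoms,

$$
J(\rho)\ge\frac{4\pi^2-o(1)}{(Kh)^2}.\tag{17}
$$

We may assume $J(\rho)\le8K^{-2}\log K$.

Choose a smooth $\chi$ supported in $[-1-\delta,1+\delta]$ with $\sum_{j\in\mathbb Z}\chi(u+2j)=1$. Let $Q$ have Fourier transform $\widehat Q(\xi)=h\chi(\xi/\Omega)e^{\xi^2/2}$. Fourier inversion gives $(Q*\varphi)(jh)=\mathbf 1_{\{j=0\}}$, and hence $(Q*p_\rho)(jh)=a_j$. Moreover,

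$$
\|Q\|_1\le C(\|\widehat Q\|_2+\|\widehat Q'\|_2)\le K^{(1+\delta)^2/(1+2\delta)^2+o(1)}.
$$

It follows that $\sum_j|a_{j+1}-a_j|\le\|Q\|_1\|p_\rho'\|_1\le\|Q\|_1\sqrt{J(\rho)}$, which decays as a power of $K$.

Let $A$ be the union of the intervals of length $h$ centered at the atoms of $\rho$, so $|A|\le Kh$. A shift by $i$ lattice steps moves mass at most $|i|\sum_j|a_{j+1}-a_j|$ off the support. Rounding the Gaussian noise to the lattice therefore gives

$$
\int_{A^c}p_\rho\le(h^{-1}+1)\sum_j|a_{j+1}-a_j|\le\zeta_K
$$

for a positive sequence $\zeta_K\to0$ that does not depend on $\rho$.

Set $g=(\sqrt{p_\rho}-\zeta_K^{1/4}(Kh)^{-1/2})_+$. The open set $\{g>0\}$ has length at most $Kh(1+\sqrt{\zeta_K})$, and $\|g\|_2\ge\sqrt{1-\zeta_K}-\zeta_K^{1/4}$. On each component of this set, of length $w$, Wirtinger's inequality gives $\int(g')^2\ge(\pi/w)^2\int g^2$. Since $J(\rho)\ge4\|g'\|_2^2$, we obtain (17).

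Now let $\mu$ be the law on $h\mathbb Z$ with weights proportional to $e^{-z^2/(2K^4)}$. With $v=K^4/(1+K^4)$, Poisson summation gives

$$
p_\mu(\theta)\propto e^{-\theta^2/(2+2K^4)}\Big(1+2\sum_{j\ge1}e^{-2v\Omega^2j^2}\cos(2v\Omega j\theta)\Big).
$$

Thus $J(\mu)\le CK^{-4}+C\Omega^2e^{-4v\Omega^2}=O(K^{-3})$. Every pool for $\mu$ is almost surely supported on $h\mathbb Z$. By (16) and (17),

$$
t^2\mathcal V_K\ge\Big(\frac8{(1+2\delta)^2}-o(1)\Big)\frac{\log K}{K^2}.
$$

Since $\delta$ is arbitrarily small, the lower bound follows.

**Independent pools.** Take $\mu=\mathcal N(0,s^2)$ and let $s\to\infty$ with $K$ fixed. Then $J(\mu)\to0$. Writing the endpoints as $s\xi_j$ with $\xi_j$ standard normal, their separations grow linearly in $s$. Hence $\operatorname{mmse}(\rho)\to0$ almost surely, and (16) gives $t^2\mathcal V_K\to1$. ∎

### A.7 Adaptive Stratification

*Proof of Proposition 1.* Let $g=\arctan T$, with $g(0)=-\pi/2$ and $g(1)=\pi/2$. Give an interval $A=[a,b]$ the score $s_A=(b-a)(g(b)-g(a))$. Starting from $[0,1]$, repeatedly bisect an interval of largest score until there are $N=\lceil K/2\rceil$ intervals. Draw independent uniform points $U_A\in A$ and set $\rho=\sum_A|A|\delta_{T(U_A)}$. This is a $K$-pool, and it uses $2N-1\le K$ evaluations.

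Let $s_*$ be the largest final score. Every bisected interval had score at least $s_*$. At depth $d$, at most $\min\{2^d,\pi2^{-d}/s_*\}$ dyadic intervals have such a score. Summing over $d$ gives $N-1\le Cs_*^{-1/2}$. By Cauchy–Schwarz, the final intervals satisfy $\sum_A\sqrt{s_A}\le\sqrt\pi$. Hence

$$
\sum_As_A^2\le\sqrt\pi\,s_*^{3/2}=O(K^{-3}).
$$

For fixed $(x,t)$, both $\varphi_\theta$ and $f\varphi_\theta$ are Lipschitz functions of $\arctan y$. So $\rho(\varphi_\theta)$ and $\rho(f\varphi_\theta)$ have variance $O(K^{-3})$, with means $p=\mu(\varphi_\theta)>0$ and $0$. Separating the event $\{\rho(\varphi_\theta)<p/2\}$ and using Chebyshev's inequality,

$$
\mathbb E\frac{\rho(f\varphi_\theta)^2}{\rho(\varphi_\theta)}\le\frac2p\operatorname{Var}\rho(f\varphi_\theta)+\frac{4\sup(f^2\varphi_\theta)}{p^2}\operatorname{Var}\rho(\varphi_\theta)=O(K^{-3}).
$$

The claim follows from (2). ∎
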